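# Partial Adoption of Imitation Policies in Mean-Field Games with Common Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Imitation Learning (IL) in Mean Field Games (MFGs) cover two situations: one agent adopts the learned policy, or all agents do. We ask what happens in between, when population-unaware clones live among population-aware experts. We give a monotone potential game in which both pure populations are within $O(\eta)$ of equilibrium per period, where $\eta$ is the intensity of the common noise. Yet every mixture with 1% to 99% of clones has exploitability $\Omega(1/\log(1/\eta))$ per period. We then determine the worst case for entropy-regularized games under weak common noise. Let $s$ be the ratio of the minority to the majority, and let $\kappa$ be the strength of the interactions. In monotone potential games, errors compound at most polynomially in the horizon if and only if $s\le 1/\sqrt{1+\kappa}$. In general monotone games no mixture is safe, and the exponential rate of compounding is exactly of order $s^{\pi/\arctan\kappa}$.

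## 1 Introduction

MFGs (Lasry & Lions, 2007; Huang et al., 2006) describe a continuum of agents who interact through their distribution. Under **common noise** this distribution is random, and equilibrium policies must react to it. Lambrecht & Laurière (2026) initiated IL in this setting. They distinguish population-aware policies from *vanilla* ones, which ignore the mean field. They bound the loss of a single imitator among experts, and the exploitability of a population made only of imitators.

A learned policy is rarely adopted by everyone at once. We study the populations between these two cases: a share $\lambda$ runs the vanilla clone, while the others keep the expert's policy and keep reading the mean field. One might expect the experts to correct the clones, at least in monotone games. However, an expert's reaction to a disturbance is the right one only if everybody else reacts too.

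**Related Work:** The bounds of Ramponi et al. (2023) and Lambrecht & Laurière (2026) concern $\lambda\in\{0,1\}$. Bergerault et al. (2026) study exploitability in Markov games where all players imitate. Perrin et al. (2022) introduced master policies, and their Fictitious Play uses mixtures whose components read the aggregate. We use their notion of exploitability for mixtures. Populations with several behavioral types appear in Haltiwanger & Waldman (1985) and Aghaeeyan & Ramazi (2026), and replanning by two populations in Jin et al. (2026).

The closest ideas come from control. Mixing in clones lowers a feedback gain, and linear-quadratic regulators have guaranteed gain margins (Kalman, 1964; Shaked, 1986). The case of few clones in Theorem 3.2(i) is a mean-field form of that fact. Those margins rely on a cost that the feedback minimizes, which a general monotone game does not have. To our knowledge, neither the sharp threshold nor the compounding rate below was known.

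**Challenges:** First, the BC and ADV proxies see only the two pure populations, whereas a mixture depends on the expert's behavior **off its own path**. Second, without a potential the equilibrium conditions are **not symmetric**, and energy estimates give the wrong exponent.

**Contributions:**

1. **Failure of Interpolation:** In one fixed game, both proxies and both pure populations are good, but the mixtures are not (Theorem 3.1).
2. **A Sharp Threshold for Potential Games:** A mixture is safe exactly when one group outnumbers the other by a factor of at least $\sqrt{1+\kappa}$ (Theorem 3.2).
3. **A Sharp Rate for Monotone Games:** We prove matching upper and lower bounds of order $s^{\pi/\arctan\kappa}$ on the rate of compounding (Theorem 3.3).

Sec. 2 sets up the problem and Sec. 3 states the results. Sec. 4 describes the hard games and Sec. 5 concludes. All proofs are in Appendix A.

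## 2 Problem Setting

### 2.1 Mean Field Dynamics and the Expert

**Main components.** The dates are $n=0,\dots,H-1$. The state space $\mathcal X$ and the action space $\mathcal A$ are finite, and $\rho_0$ is the initial distribution. The common noise $\varepsilon_1,\varepsilon_2,\dots$ is i.i.d. with finite support. It acts with intensity $\eta\in[0,1)$ through the kernel
$$(1-\eta)P_n(\cdot\,|\,x,a)+\eta P^0_n(\cdot\,|\,x,a,\varepsilon_{n+1}).$$
At each date we keep only the states reachable under $P$, and we assume that $P^0$ leads to no others. The kernel does not depend on the population. An agent receives
$$r_n(x,a)-f_n(x,\rho_n)-\tau\log\pi_n(a|x),$$
where $\rho_n$ is the mean field, $f_n$ is $C^1$, and $\tau\ge0$. The case $\tau>0$ is the usual entropy regularization (Cui & Koeppl, 2021).

**Definition 2.1.** The game is **monotone** if $\langle f_n(\cdot,\rho)-f_n(\cdot,\rho'),\rho-\rho'\rangle\ge0$ for all $n,\rho,\rho'$. It is **potential** if, in addition, each $f_n$ is a gradient in $\rho$.

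All our games are monotone.

**Policies.** An **adapted** policy may depend at date $n$ on $x$ and $\varepsilon_1,\dots,\varepsilon_n$. A **population-aware** policy depends on $(x,\rho_n)$, and a **vanilla** policy only on $x$. A Nash equilibrium is a best response to its own flow.

When $\tau>0$, there is a unique equilibrium from every date and distribution (Lemma A.1). Its first decision rule defines the **master policy** $\pi^E_n(\cdot|x,\rho)$, which is our expert. Thus the expert's off-path behavior is dictated by the game.

### 2.2 Imitation by Part of the Population

Let $\rho^E$ and $\mu^E$ be the expert's state and state-action flows. The **vanilla clone** is
$$\pi^A_n(a|x)=\mathbb E[\mu^E_n(x,a)]\,/\,\mathbb E[\rho^E_n(x)].$$
This is the vanilla estimator of Lambrecht & Laurière (2026) with infinite data. Its flows are $\rho^A$ and $\mu^A$. The Behavioral Cloning and Adversarial proxies are
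$$\delta^{BC}=\max_n\mathbb E\sum_x\rho_n^E(x)\|\pi^A_n(x)-\pi^E_n(x,\rho^E_n)\|_1,\qquad \delta^{ADV}=\max_n\mathbb E\|\mu^A_n-\mu^E_n\|_1 .$$

**Mixed populations.** A fixed share $\lambda$ of the agents uses $\pi^A$. The remaining share $\theta=1-\lambda$ uses $\pi^E_n(\cdot|x,\rho^\lambda_n)$, where $\rho^\lambda_n$ is the distribution of the whole population. Both groups start from $\rho_0$. Let $V_\lambda(\pi)$ be the value of a single agent who uses $\pi$ in this population. The **exploitability** is
$$\mathcal E_\lambda=\max_{\pi\text{ adapted}}V_\lambda(\pi)-\theta V_\lambda(\pi^E)-\lambda V_\lambda(\pi^A).$$
Earlier work bounds $\mathcal E_1$ and $V_0(\pi^E)-V_0(\pi^A)$. We ask:

- **(Q1)** *Do the proxies, or these two quantities, control $\mathcal E_\lambda$?*
- **(Q2)** *Which shares $\lambda$ are safe, and how fast do errors compound at the others?*

For (Q2) we take $\tau>0$. Let $\bar\pi,\bar\rho,\bar\mu$ describe the equilibrium at $\eta=0$. A vanilla policy near $\bar\pi$ can be written $\bar\pi(1+v)$ with $v\in\mathcal H=\bigoplus_n\mathcal H_n$, where
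$$\mathcal H_n=\Big\{v_n\in L^2(\bar\mu_n):\ \textstyle\sum_a\bar\pi_n(a|x)v_n(x,a)=0\text{ for all }x\Big\}.$$
The norm of $\mathcal H$ is the Fisher norm on laws of trajectories. Let $B(v)$ be the best response at $\eta=0$ to the flow of $v$, in the same coordinates.

**Definition 2.2.** The **interaction strength** is the operator norm of $Q=-B'(0)$.

Strength below one means that the best-response map is a local contraction.

**Definition 2.3.** The **amplification** of a game at $\lambda$ is the least $\Gamma\ge0$ such that $\mathcal E_\lambda\le\Gamma\mathcal E_1+o(\eta^2)$ as $\eta\to0$. We write $\Gamma^{\rm mon}_\kappa(\lambda,H)$ for its supremum over monotone games with $\tau>0$, horizon $H$ and strength at most $\kappa$. We write $\Gamma^{\rm pot}_\kappa(\lambda,H)$ for the supremum over the potential ones.

Both exploitabilities are $O(\eta^2)$, so $\Gamma$ compares their leading terms.

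## 3 Partial Adoption Results

We begin with (Q1), in an unregularized game and at a positive noise level.

**Theorem 3.1.** *There is a potential game with 19 states, 2 actions, $\tau=0$, and time-independent dynamics and affine reward, with the following property. There are absolute constants $c,C,\eta_0>0$ such that for all $\eta\in(0,\eta_0]$ and $H\ge C\log(1/\eta)$, the game has a $C$-Lipschitz population-aware equilibrium $\pi^E$ whose vanilla clone satisfies*
$$\delta^{BC},\,\delta^{ADV}\le C\eta,\qquad V_0(\pi^A)=V_0(\pi^E),\qquad\mathcal E_1\le C\eta H.$$
*Nevertheless, for every $\lambda\in[0.01,0.99]$,*
$$\mathcal E_\lambda\ \ge\ \theta\,\big[V_\lambda(\pi^A)-V_\lambda(\pi^E)\big]\ \ge\ \frac{cH}{\log(1/\eta)}.$$

The profitable deviation is the clone itself, so the bound also holds when deviations must be Lipschitz. In the mixture, the aware agents do worse than the unaware ones.

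We next answer (Q2). Fix $\kappa>0$, $H\ge3$ and $\lambda\in(0,1)$, and put
$$s=\frac{\min(\lambda,1-\lambda)}{\max(\lambda,1-\lambda)},\qquad p=\frac{\pi}{\arctan\kappa}.$$
In the next two theorems, $c$ and $C$ are positive constants that depend only on $\kappa$.

**Theorem 3.2.**

*(i) If $s\sqrt{1+\kappa}\le1$, then*
$$\Gamma^{\rm pot}_\kappa(\lambda,H)\le C\min\Big\{H,\ \frac1{1-s\sqrt{1+\kappa}}\Big\}^2.$$

*(ii) If $s\sqrt{1+\kappa}>1$, then $\liminf_{H\to\infty}H^{-1}\log\Gamma^{\rm pot}_\kappa(\lambda,H)>0$.*

**Theorem 3.3.** *For all $\lambda\in(0,1)$ and $H\ge3$,*
$$c\,s^p\,e^{c\,s^pH}-C\ \le\ \Gamma^{\rm mon}_\kappa(\lambda,H)\ \le\ CH\,e^{C\,s^pH}.$$
*In particular, along a sequence $\lambda=\lambda_H$, the amplification is bounded by a polynomial in $H$ if and only if*
$$s=O\Big((\log H/H)^{\arctan(\kappa)/\pi}\Big).$$

**Remark 3.4.** Theorems 3.2 and 3.3 concern the leading order as $\eta\to0$, with the game fixed. We do not bound the remainder uniformly in $H$. The upper bounds do not depend on $|\mathcal X|$ or $|\mathcal A|$. The lower bounds use games whose size grows with $H$.

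**Remark 3.5.** The instability disappears if the aware agents feed $\pi^E$ the distribution of their own group. That distribution is then $\rho^E$, and the total flow is $\theta\rho^E+\lambda\rho^A$. Suppose $\tau=0$ and the reward is $L_r$-Lipschitz and bounded by $r_{\max}$. Replacing the total flow by $\rho^E$ changes the value of each adapted policy by at most $\lambda L_rH\delta^{ADV}$. Against $\rho^E$, a clone loses at most $r_{\max}H\delta^{ADV}$. The exploitability is therefore at most $\lambda(2L_r+r_{\max})H\delta^{ADV}$.

**Interpretation:** To leading order, $\mathcal E_1$ and the loss of a single imitator agree up to a factor $(1+\kappa)^2$ (Lemma A.3). All the dependence on the horizon thus lies between the two pure populations.

In potential games, a large enough majority of *either* kind is safe. An even split is unsafe for every $\kappa>0$, even when the best-response map is a strong contraction.

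Without a potential, the tolerable minority shrinks with the horizon. For $\kappa=1$ it is of order $H^{-1/4}$, up to a logarithm. As $\kappa\to\infty$ the exponent tends to $-1/2$.

## 4 Hard Environments

In both environments $\mathcal A=\{\pm1\}$, $r_n=0$, and the common noise is a fair sign.

### 4.1 First Environment: Staggered Commitments

**Model:** The states are $*$ and $(j,\sigma)$, with age $j\in\{0,\dots,8\}$ and sign $\sigma=\pm1$. An agent at $*$ who plays $a$ moves to $(0,a)$ with probability $1-\eta$, and otherwise to $(0,\varepsilon_{n+1})$. She then moves from $(j,\sigma)$ to $(j+1,\sigma)$, and from $(8,\sigma)$ back to $*$. Initially $\rho_0(*)=1/10$ and $\rho_0(j,\sigma)=1/20$, so each of the ten age classes always has mass $1/10$. Let
$$w(z)=\sum_jw_jz^j=(1+0.95z)^8,\qquad m^{(j)}(\rho)=10\sum_\sigma\sigma\rho(j,\sigma),\qquad y(\rho)=\sum_jw_jm^{(j)}(\rho).$$
The costs are $f(*,\rho)=0$ and $f((j,\sigma),\rho)=\sigma w_j\,y(\rho)$. They form the gradient of the convex function $y^2/20$.

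**Expert Policy:** At $*$, the expert's mean action is
$$-(1-\eta)^{-1}\sum_{j=1}^8w_jm^{(j-1)}(\rho),\quad\text{clipped to }[-1,1].$$
Elsewhere she plays uniformly. This is a minimum-variance regulator in the sense of Åström (1970).

### 4.2 Second Environment: Sequential Cohorts

**Model:** Let $\phi$ be a continuous function on the unit circle. Let $T_N(\phi)$ be the Toeplitz matrix of multiplication by $\phi$, compressed to polynomials of degree less than $N$. View $Z=T_N(\phi)-I$ as a real matrix on $\mathbb C^N=\mathbb R^{2N}$.

There are $2N$ cohorts of equal mass, one for each real coordinate $i$. The two cohorts of the coefficient of $z^j$ decide at date $\min(j,H-2)$. A member of cohort $i$ is in state $(i,0)$ until she decides, and her action $\sigma$ then sends her to $(i,\sigma)$ for good. Her other actions have no effect.

Let $m(\rho)\in\mathbb R^{2N}$ be the vector of mean signs of the cohorts. The only cost is
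$$f_{H-1}((i,\sigma),\rho)=\tau\,\sigma\,(Zm(\rho))_i .$$
With probability $\eta$, the choice of a member of the first cohort is replaced by $\varepsilon_1$. The first cohort is the real part of the constant coefficient.

## 5 Conclusion

Good behavior of a clone, alone or in a population of clones, does not imply good behavior under partial adoption. Under weak common noise, potential games are protected by a sharp majority condition, and monotone games have no such protection. It remains open to extend the upper bounds to strong common noise and to population-dependent dynamics.

## Impact Statement

This work is theoretical. It suggests that a gradual rollout of an imitation policy should be tested at intermediate adoption rates.

## A Useful Lemmas and Proofs

We reduce the amplification to a triangular factorization, estimate its factors, and then prove the theorems.

### A.1 Useful Lemmas

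Here $\tau>0$ and the strength is at most $\kappa$. We write $\mathbb E_n$ for the expectation given $\varepsilon_1,\dots,\varepsilon_n$, and we set $t=\lambda/\theta$ and $\alpha=\arctan\kappa$. Thus $s=\min(t,1/t)$ and $1/p=\alpha/\pi$.

Against any adapted flow, the soft Bellman recursion gives a softmax best response $\pi^{BR}$, which is smooth in $\eta$ and in the costs. We always use this version of the best response. Telescoping the recursion gives
$$V(\pi^{BR})-V(\pi)=\tau\,\mathbb E\sum_{n,x}\rho^\pi_n(x)\,\mathrm{KL}\big(\pi_n(x)\,\|\,\pi^{BR}_n(x)\big),\tag{1}$$
where $\rho^\pi_n$ is the conditional law of the state of an agent using $\pi$.

**Lemma A.1.** *From every date and distribution there is a unique adapted equilibrium, and it is generated by $\pi^E$.*

*Proof.* Adapted policies form a compact convex set of finite dimension, so Brouwer's theorem gives existence.

For uniqueness we use the Lasry–Lions argument. Take two equilibria $\pi,\pi'$ with flows $\rho,\rho'$. The loss of $\pi'$ against $\rho$ and the loss of $\pi$ against $\rho'$ sum to
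$$-\mathbb E\sum_n\langle f_n(\rho_n)-f_n(\rho_n'),\rho_n-\rho'_n\rangle\le0.$$
Both losses therefore vanish. By (1) the flows coincide, and so do their best responses.

Finally, the continuation of an equilibrium after any noise history is the equilibrium from the current distribution. ∎

Let $\rho_n(v)$ be the noiseless flow of $\bar\pi(1+v)$, and let $J_n=\rho_n'(0)$. The vector $J_nv$ depends only on $v_{<n}$.

**Lemma A.2.** *The operator $M=I+Q$ satisfies $\langle Mv,v\rangle\ge\|v\|^2$ and $\|M\|\le1+\kappa$. Its complex numerical range lies in the sector $|\arg z|\le\alpha$. In potential games it is symmetric.*

*Proof.* By (1), the value of $v$ against the costs $f_n(\bar\rho_n)+c_n$ is a constant minus
$$\tau\mathcal K(v)+\sum_n\langle c_n,\rho_n(v)\rangle,\qquad \mathcal K(v)=\tfrac12\|v\|^2+O(\|v\|^3),$$
with $\mathcal K$ smooth. Differentiating the first-order condition at $c=0$ gives
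$$Q=\tau^{-1}\sum_nJ_n^*f_n'(\bar\rho_n)J_n.$$
Monotonicity gives $\langle Qv,v\rangle\ge0$, and $Q$ is symmetric when the $f_n$ are gradients. For complex $v$, we have $\operatorname{Re}\langle Mv,v\rangle\ge\|v\|^2$ and $|\operatorname{Im}\langle Mv,v\rangle|\le\kappa\|v\|^2$. ∎

All principal block submatrices of $M$ are invertible. Block elimination from the last date therefore gives a unique factorization
$$M=UW,\qquad S:=W^{-1},$$
where $U$ is block upper triangular and $W$ is block lower triangular with identity diagonal blocks.

**Lemma A.3.** *There is an adapted random vector $\xi\in\mathcal H$, not depending on $\lambda$, such that*
$$V_0(\pi^E)-V_0(\pi^A)=\tfrac{\tau\eta^2}{2}\,\mathbb E\|\xi\|^2+o(\eta^2).$$
*The limit $e_\lambda=\lim_{\eta\to0}2\mathcal E_\lambda/(\tau\eta^2)$ exists. With $v=\lambda(\lambda+\theta W)^{-1}\xi$,*
$$\mathbb E\|v\|^2\le e_\lambda\le(1+\kappa)^2\,\mathbb E\|v\|^2+t\,\mathbb E\|\xi-v\|^2.\tag{2}$$
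*For $\lambda=1$ we have $v=\xi$, and the last term is omitted.*

*Proof.* **Step 1: the expert's feedback.** At $\eta=0$ and $\bar\rho$, the linearized soft Bellman recursion has deterministic coefficients. Hence the first-order response at date $k$ to an adapted perturbation $v$ of the population's policy is $-\mathbb E_k(Qv)_k$.

The equilibrium from $(n,\rho)$ solves a finite-dimensional $C^1$ fixed-point equation in adapted $(v_k)_{k\ge n}$, with parameters $(\rho,\eta)$. The formulas extend to small negative $\eta$. At $(\bar\rho_n,0)$ the solution is $0$, and the linearized operator is $v\mapsto(\mathbb E_k(Mv)_k)_{k\ge n}$. Its $L^2$ pairing with $v$ equals $\mathbb E\langle Mv,v\rangle\ge\mathbb E\|v\|^2$, so it is invertible. By the implicit function theorem and uniqueness, $\pi^E_n$ is $C^1$ in $(\rho,\eta)$ near $(\bar\rho_n,0)$.

Now take $\eta=0$ and $\rho=\rho_n(v_{<n})$. The equilibrium continuation solves $v_{\ge n}=B(v)_{\ge n}$, which linearizes to $(Mv)_{\ge n}=0$. Since $U$ is upper triangular and invertible, this says $(Wv)_{\ge n}=0$. In our coordinates, therefore,
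$$\partial_\rho\pi^E_n\;J_nv=((I-W)v)_n.\tag{3}$$

**Step 2: the mixed flow.** On each noise path, all flows and decision rules are $C^1$ in $\eta$ and equal $\bar\rho$ and $\bar\pi$ at $\eta=0$. Put $\pi^*_n=\pi^E_n(\cdot,\rho^E_n)$, and let $\pi^{BR}$ respond to $\rho^\lambda$. Define $\xi,u,b$ as the derivatives at $\eta=0$ of
$$(\pi^A-\pi^*)/\bar\pi,\qquad(\pi^E(\cdot,\rho^\lambda)-\pi^*)/\bar\pi,\qquad(\pi^{BR}-\pi^*)/\bar\pi,$$
and let $v=\theta u+\lambda\xi$.

The direct effect of $\eta$ cancels in each difference. So $\rho^\lambda_n-\rho^E_n$ has derivative $J_nv$, and
$$u=(I-W)v,\qquad b_n=-\mathbb E_n(Qv)_n.$$
The first identity gives $(\lambda+\theta W)v=\lambda\xi$.

**Step 3: the losses.** Expanding (1) gives the first claim of the lemma, and also
$$e_\lambda=\mathbb E\big[\theta\|u-b\|^2+\lambda\|\xi-b\|^2\big]=\mathbb E\|v-b\|^2+\theta\lambda\,\mathbb E\|\xi-u\|^2.$$
Since $\xi-v=\theta(\xi-u)$, the last term equals $t\,\mathbb E\|\xi-v\|^2$. Moreover $(v-b)_n=\mathbb E_n(Mv)_n$. Thus $\mathbb E\|v-b\|^2\le(1+\kappa)^2\mathbb E\|v\|^2$ and $\mathbb E\langle v-b,v\rangle\ge\mathbb E\|v\|^2$. Cauchy–Schwarz completes the proof of (2). ∎

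The next lemma is a matrix estimate. Its first step is in the spirit of Golub & Van Loan (1979). Its last step is a Phragmén–Lindelöf argument of a kind that is classical for Volterra operators (Gohberg & Krein, 1970).

**Lemma A.4.** *Let $Y\in\{S,W\}$ and $C_1=7(1+\kappa)^3$.*

*(a) Every submatrix of $Y$ formed by at most $h$ consecutive block rows and at most $h$ consecutive block columns has norm at most $C_1h^{1/p}$.*

*(b) If $M$ is symmetric, then $\|Y\|\le\sqrt{1+\kappa}$.*

*Proof.* We first treat $S$, using only that $\langle Mv,v\rangle\ge\|v\|^2$, that $\|M\|\le K$, and the sector condition. Put $G=S^*MS=S^*U$. This matrix is block upper triangular, its numerical range lies in the same sector, and $\|Sd\|^2\le\langle Gd,d\rangle$.

Let $d\in\mathcal H_n$. The vector $Sd$ vanishes before date $n$ and equals $d$ at date $n$, while $MSd$ vanishes after date $n$. Hence
$$\|Sd\|^2\le\langle MSd,Sd\rangle=\langle MSd,d\rangle,\qquad\text{so}\qquad\|Sd\|\le K\|d\|.\tag{4}$$

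*Symmetric case.* Here $G$ is symmetric and triangular, hence block diagonal. For $d\in\mathcal H_n$, the vectors $Sd$ and $d-Sd$ are $M$-orthogonal. So $\langle Gd,d\rangle\le\langle Md,d\rangle\le K\|d\|^2$, and therefore $\|S\|\le\sqrt K$.

*General case.* Let $G_0$ be the compression of $K^{-3}G$ to $h$ consecutive dates. By (4), its blocks have norm at most 1. With $D=\operatorname{diag}(2^n)$ we get $\|DG_0D^{-1}\|\le\sum_{k\ge0}2^{-k}=2$. Consequently the subharmonic function $\varphi(\zeta)=\log\|e^{\zeta G_0}\|$ satisfies
$$\varphi(\zeta)\le h\log2+2|\zeta|\le3h\qquad\text{for }|\zeta|\le h.$$
If $|\arg\zeta|\ge\pi/2+\alpha$, the numerical range of $\zeta G_0$ lies in the closed left half-plane, so $\varphi(\zeta)\le0$.

Let $q=\pi/(\pi+2\alpha)\ge1/2$. The map $z=(\zeta/h)^q$ sends the remaining sector of the disc $|\zeta|<h$ onto the right half of the unit disc. There, the harmonic measure of the arc is
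$$\frac2\pi\arctan\frac{2\operatorname{Re}z}{1-|z|^2}\le\frac4\pi|z|.$$
The maximum principle gives $\varphi(\zeta)\le4h(|\zeta|/h)^q$ for all $|\zeta|\le h$. This is at most 1 on the circle $|\zeta|=h^{-2\alpha/\pi}/16$.

Cauchy's estimate for the derivative of $e^{\zeta G_0}$ at $0$ now gives $\|G_0\|\le16e\,h^{2\alpha/\pi}$. Thus any $h$ consecutive block columns of $S$ have norm at most $7K^{3/2}h^{1/p}$. Taking $K=1+\kappa$ proves the claims for $S$.

*The factor $W$.* After reversing the order of the dates, $(M^*)^{-1}=(U^*)^{-1}(W^*)^{-1}$ is a factorization of the same type, with $W^*$ in the role of $S$. The operator $(1+\kappa)^2(M^*)^{-1}$ satisfies the hypotheses with the same sector and $K=(1+\kappa)^2$. In the symmetric case, $(1+\kappa)M^{-1}$ satisfies them with $K=1+\kappa$. ∎

The last two lemmas serve the lower bounds. We write $\|\cdot\|_2$ for the $\ell^2$ norm of Taylor coefficients.

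**Lemma A.5.** *Let $\psi$ be bounded and analytic in the unit disc, with $\psi(0)=1$ and $\psi(z_0)=0$. The Taylor polynomial $g$ of $1/\psi$ of degree less than $h$ satisfies*
$$\|g\|_2^2\ge(1-|z_0|^2)\,|z_0|^{-2h}/\|\psi\|_\infty^2.$$

*Proof.* Write $\psi g=1+z^hk(z)$, so that $\|k\|_2\le\|\psi\|_\infty\|g\|_2$. Evaluating at $z_0$ gives
$$1=|z_0|^h|k(z_0)|\le|z_0|^h\,\|k\|_2\,(1-|z_0|^2)^{-1/2}.\qquad∎$$

**Lemma A.6.** *Let $w,\tilde w$ be analytic and zero-free near the closed unit disc, with $w(0)=1$ and $w(z_0)=-t$ for some $z_0\in(0,1)$. Suppose that $\phi=w\overline{\tilde w}$ satisfies $\operatorname{Re}\phi\ge1$ and $|\phi-1|\le\kappa$ on the circle. Then, with $c,C>0$ depending only on $\kappa$,*
$$\Gamma^{\rm mon}_\kappa(\lambda,H)\ge c\,\frac{(1-z_0^2)\,z_0^{-2(H-2)}}{\|\lambda+\theta w\|^2_\infty}-C.$$
*If $\phi$ is real, the same bound holds for $\Gamma^{\rm pot}_\kappa$.*

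*Proof.* Consider the game of Sec. 4.2 with $N\ge H$. We have $\langle Zm,m\rangle\ge0$ and $\|Z\|\le\kappa$, and $Z$ is symmetric if $\phi$ is real. So the game is monotone, and it is potential in the real case.

At $\eta=0$ the equilibrium is uniform, and the best response of cohort $i$ has mean action $-\tanh((Zm)_i)$. On the mean actions, the Fisher norm is a constant multiple of the Euclidean norm, which we use instead. There $Q=Z$, and $Q$ vanishes on the coordinates of the actions that have no effect. Hence the strength is at most $\kappa$.

By sign symmetry and uniqueness, the mean actions at date 0 vanish and $\pi^A$ is uniform. After date 0, $\pi^E$ does not depend on $\eta$. Let $\mathbf 1$ be the constant polynomial. By (3), the derivative in $\eta$ of the final vector $m$ solves $\dot m=\varepsilon_1\mathbf 1+\theta(I-W)\dot m$. Subtracting the solution for the pure expert population gives
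$$\xi=\varepsilon_1(I-S)\mathbf 1,\qquad v=\varepsilon_1\big[(\lambda+\theta W)^{-1}-S\big]\mathbf 1.$$
By (4), $\|\xi\|\le\|S\mathbf 1\|\le1+\kappa$. By (2), the amplification is therefore at least
$$c\,\|(\lambda+\theta W)^{-1}\mathbf 1\|^2-C.\tag{5}$$

We now let $N\to\infty$. Put $h=H-2$. For $j<h$, $Sz^j$ is the polynomial $z^j+(\text{higher terms})$ of degree less than $N$ whose product with $\phi$ is orthogonal to $z^k$ for $j<k<N$. The function $z^j/w$ has this orthogonality for all $k>j$, because $\phi z^j/w=z^j\overline{\tilde w}$.

Let $\Delta=z^j/w-Sz^j$, and let $\Delta'$ be the part of $z^j/w$ of degree at least $N$. Then $\Delta-\Delta'$ lies in the span of $(z^k)_{j<k<N}$, so
$$\|\Delta\|_2^2\le\operatorname{Re}\langle\phi\Delta,\Delta\rangle=\operatorname{Re}\langle\phi\Delta,\Delta'\rangle\le(1+\kappa)\|\Delta\|_2\|\Delta'\|_2.$$
Hence $\Delta\to0$, and the leading $h\times h$ corner of $S$ tends to $T_h(1/w)$.

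Taking leading corners commutes with inversion for block lower triangular matrices. So the first $h$ coordinates of $(\lambda+\theta W)^{-1}\mathbf 1$ tend to the first $h$ Taylor coefficients of $1/(\lambda+\theta w)$. Since $\lambda+\theta w(z_0)=0$, Lemma A.5 and (5) conclude. ∎

### A.2 Proofs of the Theorems

**Proof of Theorem 3.1**

Use the game of Sec. 4.1. Along a flow, let $m_n=m^{(0)}(\rho_n)$ and $y_n=y(\rho_n)$, and set $m_n=\varepsilon_n=0$ for $n\le0$. Then $m^{(j)}(\rho_n)=m_{n-j}$, so $y=w*m$. If $u_n$ is the population's mean action at $*$, then $m_{n+1}=(1-\eta)u_n+\eta\varepsilon_{n+1}$. The coefficients of $1/w$ are absolutely summable.

*The pure populations.* Without clipping, the expert produces $y_{n+1}=\eta\varepsilon_{n+1}$. Then $|m_n|\le C\eta$, so for small $\eta$ the clipping never binds.

A choice $a$ at date $k$ contributes $(1-\eta)\,a\sum_jw_j\,\mathbb E_k[y_{k+1+j}]$ to the expected cost, where the sum stops at the horizon. Against the expert's flow this is zero. So every policy is a best response, $\pi^E$ is an equilibrium, and $V_0(\pi^A)=V_0(\pi^E)$. The same argument works from any start with equal age classes and small $m^{(j)}$, so the expert also plays an equilibrium near her path.

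By sign symmetry, $\pi^A$ is uniform. Its flow has $m=\eta\varepsilon$ and $|y_n|\le C\eta$. This gives the bounds on $\delta^{BC}$, $\delta^{ADV}$ and $\mathcal E_1$.

*Values in the mixture.* The average value in the population is $-\frac1{10}\mathbb E\sum_ny_n^2$, while
$$V_\lambda(\pi^A)=-\frac\eta{10}\,\mathbb E\sum_n(w*\varepsilon)_n\,y_n\ge-C\eta H.$$
Since $m=(1/w)*y$, Young's inequality gives
$$\mathcal E_\lambda\ge\theta[V_\lambda(\pi^A)-V_\lambda(\pi^E)]\ge c\,\mathbb E\sum_{n<H}m_n^2-C\eta H.\tag{6}$$

*Instability.* Each age class contains a share $\theta$ of experts. Choose $c_0>0$ so that the clipping is inactive at date $n$ whenever $|m_n|,\dots,|m_{n-8}|\le c_0$. At such dates,
$$(\psi*m)_{n+1}=\eta\varepsilon_{n+1},\qquad\psi=\lambda+\theta w.$$

The polynomial $\psi$ vanishes at the point $z_0$ defined by $1+0.95z_0=t^{1/8}e^{i\pi/8}$, where $t=\lambda/\theta$. For $t\in[1/99,99]$ we have $t^{1/8}\in[0.56,1.78]$. Hence
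$$|0.95z_0|^2=1-2t^{1/8}\cos(\pi/8)+t^{1/4}\le0.88,$$
and so $|z_0|^2\le0.98$. By Lemma A.5 there is $h=O(\log(1/\eta))$ such that some coefficient $g_k$ of $1/\psi$ with $k<h$ satisfies $\eta|g_k|>c_0$.

Consider two noise paths that differ only in $\varepsilon_{n+1}$. Suppose both keep $|m|\le c_0$ on the window $[n-8,n+h]$. Then their values of $m_{n+1+k}$ differ by $2\eta|g_k|>2c_0$, which is impossible.

So each such window contains a date with $|m|>c_0$ with probability at least $1/2$. Summing over disjoint windows gives
$$\mathbb E\sum_{n<H}m_n^2\ge\frac{c_0^2}2\Big\lfloor \frac H{h+9}\Big\rfloor.$$
For small $\eta_0$, (6) concludes. ∎

**Proof of the upper bounds in Theorems 3.2 and 3.3**

Let $R=(I+W/t)^{-1}$, so that $v=R\xi$ and $I-R=(I+tS)^{-1}=WR/t$. By (2), the amplification is at most $(1+\kappa)^2\|R\|^2+t\|I-R\|^2$. Take $Y=S$ if $t\le1$, and $Y=W$ if $t>1$. In both cases,
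$$\Gamma\le C\,(1+\|W\|^2)\,\big(1+\|(I+sY)^{-1}\|^2\big).\tag{7}$$

*Potential games.* By Lemma A.4(b), $\|W\|^2\le1+\kappa$ and $\|sY\|\le s\sqrt{1+\kappa}\le1$. If the last inequality is strict, a Neumann series bounds the norm of $X=(I+sY)^{-1}$ by $(1-s\sqrt{1+\kappa})^{-1}$.

In either case $\|sY\|\le1$ implies $X+X^*\succeq0$. The matrix $X$ is block lower triangular with diagonal blocks $(1+s)^{-1}I$, so all its blocks have norm at most 2. Hence $\|X\|\le2H$. With (7), this proves Theorem 3.2(i).

*Monotone games.* By Lemma A.4(a), $\|W\|^2\le CH$.

Suppose first that $s\le1/(4C_1)$. Let $h=\lfloor(4C_1s)^{-p}\rfloor\ge1$ and $D=\operatorname{diag}(2^{-\lfloor n/h\rfloor})$. Group the dates into windows of length $h$ and sum over the diagonals of windows. Lemma A.4(a) gives
$$\|DYD^{-1}\|\le2C_1h^{1/p}\le\frac1{2s}.$$
Hence $\|(I+sY)^{-1}\|\le2\cdot2^{H/h}\le2e^{Cs^pH}$.

Suppose next that $s>1/(4C_1)$, and take $D=\operatorname{diag}((1+C_1)^{-n})$. Then $\|D(Y-I)D^{-1}\|\le1$. Since $I+sY=(1+s)I+s(Y-I)$, we get $\|(I+sY)^{-1}\|\le(1+C_1)^H\le e^{Cs^pH}$.

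With (7), this proves the upper bound of Theorem 3.3. ∎

**Proof of the lower bounds in Theorems 3.2 and 3.3**

We use smoothed Fisher–Hartwig symbols (see Böttcher & Silbermann, 1999). For $\Lambda>0$, set
$$1-z_0^2=e^{-\Lambda},\qquad\beta=\frac{i\pi-\log t}{\Lambda},\qquad w(z)=(1-z_0z)^\beta,$$
with $z_0\in(0,1)$. Then $w(0)=1$ and $w(z_0)=-t$.

On the circle write $\log(1-z_0z)=\chi+i\vartheta$, where $|\vartheta|<\pi/2$ and $-\Lambda-\log2\le\chi\le\log2$. Then $\log|w|=-(\chi\log t+\pi\vartheta)/\Lambda$. If $\mathcal I$ is the interval between $0$ and $\log t$, it follows that
$$\operatorname{dist}(\log|w|,\mathcal I)\le(|\log t|+5)/\Lambda.\tag{8}$$

*Potential games.* The condition $s\sqrt{1+\kappa}>1$ means $2|\log t|<\log(1+\kappa)$. By (8), for large $\Lambda$ the real symbol $\phi=|w|^2/\min|w|^2$ takes values in $[1,1+\kappa]$. The point $z_0<1$ does not depend on $H$, so Lemma A.6 gives Theorem 3.2(ii).

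*Monotone games.* Let $\gamma=\sqrt{1+\kappa^2}=1/\cos\alpha$. Take $\Lambda=p|\log t|+C_0$, with $C_0\ge\pi^2$ to be chosen, and $\tilde w=\gamma(1-z_0z)^{-\bar\beta}$. Then $\phi=\gamma e^{2i\beta\vartheta}=\gamma e^{a+i\omega}$, where
$$|a|\le\pi^2/\Lambda,\qquad|\omega|\le\pi|\log t|/\Lambda=\alpha(1-C_0/\Lambda).$$

Put $\epsilon=(\gamma-1)C_0/\Lambda$. Concavity of the cosine on $[0,\alpha]$ gives $\gamma\cos\omega\ge1+\epsilon$. It follows that $|\gamma e^{i\omega}-1|^2\le\kappa^2-2\epsilon$, and hence $|\gamma e^{i\omega}-1|\le\kappa-\epsilon/\kappa$.

We also have $|\phi-\gamma e^{i\omega}|\le2\gamma\pi^2/\Lambda$. Choose $C_0$, depending only on $\kappa$, so that this is at most $\epsilon\min(1,1/\kappa)$. Then $\operatorname{Re}\phi\ge1$ and $|\phi-1|\le\kappa$, so Lemma A.6 applies.

By (8), $|w|\le C\max(1,t)$, so $\|\lambda+\theta w\|_\infty\le C$. Finally,
$$1-z_0^2=e^{-C_0}s^p,\qquad z_0^{-2(H-2)}\ge e^{(H-2)(1-z_0^2)}.$$
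This gives the lower bound of Theorem 3.3.

For the last assertion of that theorem, the upper bound is polynomial when $s^pH=O(\log H)$. Otherwise $s^pH/\log H\to\infty$ along a subsequence, on which the lower bound exceeds every polynomial. ∎
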